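# WHEN A PREDICTION ERROR IS AN AVERAGE: A SHORT PROOF OF THE UNIFIED GOVERNANCE GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that screens its users also changes what they learn to do. The unified governance guarantee of Anonymous (2026) bounds the resulting loss by the platform's regret, an initialization cost, and the users' errors in forecasting each new rule. We give a simpler proof with the same hypotheses and constants. A user's prediction error is exactly a convex combination, with one point for its own forecast and one for each opponent. One use of Jensen's inequality therefore replaces four successive estimates in the original proof. Changing the weights gives a family of guarantees that includes the fixed-rule theorem. A two-user example makes the Jensen step an equality and shows that the prediction-error coefficient is optimal.

## 1 INTRODUCTION

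Deployed decision rules influence the data on which they are later judged (Perdomo et al., 2020). A lender that tightens verification, for example, changes which applications are worth submitting. Anonymous (2026), called the *source paper* below, models this as a game among learning users whose losses depend on a routing threshold. Its main result, Theorem 3, bounds the platform's average loss under an arbitrary threshold controller.

A user can mispredict its losses because it misjudges the new threshold or because other users move. The source paper first proves a bound for the second effect. It then splits the total error into the two effects and recombines the estimates. We observe that both can be handled together: the interaction weights sum to at most one, so halving them leaves room to treat the user's forecast as one more opponent.

**Contributions.**

1. **One averaging step.** We prove the full guarantee from an exact identity and the inequality $(\mathbb EX)^2\le\mathbb EX^2$. The proof, in Appendix A.1, uses no lemma or cited result.
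2. **Fixed and adaptive rules together.** The same identity with other weights covers the whole range of coupling strengths for which a guarantee of this form holds.
3. **Optimal constants.** A factor 2 appears in both the hypothesis and the conclusion of the guarantee. Neither can be lowered while the other is kept.

## 2 RELATED WORK

Rakhlin & Sridharan (2013) used the stability of optimistic learners to cancel their prediction errors in zero-sum games. Syrgkanis et al. (2015) formulated the underlying property, Regret bounded by Variation in Utilities (RVU), and extended the cancellation to general static games. Their Theorem 4 is the closest precedent for our argument: it bounds a payoff change by a sum of opponent movements and then applies Jensen's inequality to that sum. Time-varying games are studied by Zhang et al. (2022) and Anagnostides et al. (2023), and Capitaine et al. (2025) let players forecast the changes. Converting regret against one deviation into an aggregate guarantee is familiar from smoothness arguments (Roughgarden, 2009).

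The model and Theorem 1 belong to the source paper, which contains the only earlier proof we know. We retain its centering of routing probabilities, its weighted cancellation, and its comparison with the safe mode. What we replace is its estimate of the prediction error.

## 3 PRELIMINARIES

### 3.1 MODES, ROUTING, AND USER LOSSES

User $i\in\{1,\dots,N\}$ has modes $k=0,\dots,K_i-1$, where $K_i\ge2$, and plays a mixture $\pi_i$ in the simplex $\Delta_i$. Mode $0$ is safe. Each mode $k\ge1$ generates a behavior window $\mathcal W$ with law $\Pr_{i,k}$, and benign users generate windows with law $\Pr_{\mathrm b}$.

The score $e(\mathcal W)$ is the log-likelihood ratio of a targeted reference policy to a benign one. For $\theta$ in a nonempty set $\Theta\subset\mathbb R$, the routing probabilities are

$$r_{i,k}(\theta)=\Pr\nolimits_{i,k}\{e(\mathcal W)\ge\theta\}\quad(k\ge1),\qquad F_{\mathrm b}(\theta)=\Pr\nolimits_{\mathrm b}\{e(\mathcal W)\ge\theta\}.\tag{1}$$

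Harmful exposure is $h_{i,k}=1-r_{i,k}$ for $k\ge1$, and $r_{i,0}=h_{i,0}=0$. Omitting $k$ denotes the vector over modes. Given $\lambda_i>0$ and $a_i,b_i\in\mathbb R^{K_i}$, the user's loss vector is

$$\ell_i(\pi;\theta)=\lambda_ir_i(\theta)-a_i-m_i(\pi,\theta)\,b_i,\qquad m_i(\pi,\theta)=\sum_jw_{ij}\langle r_j(\theta),\pi_j\rangle.\tag{2}$$

**Assumption 1 (Routing model).** *The window laws and payoff parameters depend neither on time nor on the mixtures. The weights satisfy $w_{ij}\ge0$, $w_{ii}=0$, and $\sum_jw_{ij}\le1$. Mode $0$ can always be played, and $a_{i,0}=b_{i,0}=0$. All losses lie in $[-1,1]$.*

Thus $m_i\in[0,1]$, and the safe mode has zero loss.

### 3.2 PROTOCOL, GOVERNANCE LOSS, AND REGRET

In round $t$, a possibly randomized controller chooses $\theta_t$ from the history and announces it. Each user forms a prediction $v_{i,t}\in\mathbb R^{K_i}$, plays $\pi_{i,t}$, and faces the loss vector $\ell_{i,t}=\ell_i(\pi_t;\theta_t)$. All statements below hold pathwise.

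Fix a strategic share $p\in(0,1)$, positive weights $\omega_i$ summing to one, and costs $C_{\mathrm{FP}},C_{\mathrm{FN}}>0$. Write $c=pC_{\mathrm{FN}}$. The governance loss is

$$L_t=(1-p)C_{\mathrm{FP}}F_{\mathrm b}(\theta_t)+c\sum_i\omega_i\langle h_i(\theta_t),\pi_{i,t}\rangle,\qquad \overline L_T=\frac1T\sum_{t=1}^TL_t.\tag{3}$$

**Definition 1 (User regret).**

$$R_i(T)=\max_{u\in\Delta_i}\sum_{t=1}^T\langle\ell_{i,t},\pi_{i,t}-u\rangle.\tag{4}$$

## 4 METHODS

We first recall the platform's benchmark and the learning assumption. We then state the guarantee (Theorem 1) and its reweighted form (Theorem 2).

### 4.1 THE ROUTING BENCHMARK

Fix scales $\delta_i>0$ and put $\widetilde\omega_i=\omega_i/\delta_i$. The incentive gap is the largest amount by which scaled exposure can exceed loss:

$$\varepsilon_i(\theta)=\max_{0\le k<K_i}\ \max_{m\in[0,1]}\Big[\delta_ih_{i,k}(\theta)-\big(\lambda_ir_{i,k}(\theta)-a_{i,k}-m\,b_{i,k}\big)\Big].\tag{5}$$

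The inner maximum is $0$ for $k=0$ and $a_{i,k}+(b_{i,k})_++\delta_i-(\lambda_i+\delta_i)r_{i,k}(\theta)$ otherwise. Hence (5) agrees with equation (7) of the source paper.

**Definition 2 (Routing objective and platform regret).** *With $U^\star=\inf_{\theta\in\Theta}U(\theta)$, set*

$$U(\theta)=(1-p)C_{\mathrm{FP}}F_{\mathrm b}(\theta)+c\sum_i\widetilde\omega_i\varepsilon_i(\theta),\qquad Q_T=\sum_{t=1}^T[U(\theta_t)-U^\star].\tag{6}$$

### 4.2 PREDICTIVE USER LEARNING

Let $P_i(T)=\sum_{t=2}^T\|\pi_{i,t}-\pi_{i,t-1}\|_1^2$ measure how much user $i$ moves.

**Assumption 2 (Predictive RVU).** *There are constants $\mathcal I_i,\alpha_i,\sigma_i>0$ such that, for all admissible runs and all $T$,*

$$R_i(T)\le\mathcal I_i+\alpha_i\sum_{t=2}^T\|\ell_{i,t}-v_{i,t}\|_\infty^2-\sigma_iP_i(T).\tag{7}$$

Forecasts are judged against the loss that the new threshold would produce if no opponent moved:

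$$q_{i,t}=\ell_i(\pi_{t-1};\theta_t),\qquad\mathcal E_i(T)=\sum_{t=2}^T\|q_{i,t}-v_{i,t}\|_\infty^2.\tag{8}$$

We call forecasts *exact* if $v_{i,t}=q_{i,t}$ for all $i$ and all $t\ge2$. Finally, let $B_{ij}=\|b_i\|_\infty^2w_{ij}/4$ and $A_0=\sum_i\widetilde\omega_i\mathcal I_i$.

### 4.3 GOVERNANCE FROM A SINGLE AVERAGE

The main theorem says that, for sufficiently stable learners, opponent movement contributes nothing to the bound.

**Theorem 1 (Unified governance guarantee; Anonymous, 2026, Theorem 3).** *Let Assumptions 1 and 2 hold, together with*

$$2\sum_i\widetilde\omega_i\alpha_iB_{ij}\le\widetilde\omega_j\sigma_j\qquad\text{for all }j.\tag{9}$$

*Then, for any controller and any horizon,*

$$\sum_i\widetilde\omega_iR_i(T)\le A_0+2\sum_i\widetilde\omega_i\alpha_i\mathcal E_i(T),\tag{10}$$

$$\overline L_T\le U^\star+\frac{Q_T}T+\frac{cA_0}T+\frac{2c}T\sum_i\widetilde\omega_i\alpha_i\mathcal E_i(T).\tag{11}$$

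*If the constants are fixed and $Q_T$ and all $\mathcal E_i(T)$ are $o(T)$, then $\limsup_T\overline L_T\le U^\star$. If forecasts are exact, then $\sum_{t=1}^T[L_t-U(\theta_t)]\le cA_0$.*

The work lies in bounding the middle term of (7). Appendix A.1 writes $\ell_{i,t}-v_{i,t}$ as an average, with weight $1/2$ on the forecast and $w_{ij}/2$ on opponent $j$. Table 1 compares this with the original route.

**Table 1: Inequalities used to bound $\|\ell_{i,t}-v_{i,t}\|_\infty^2$.**

| Task | Source paper, equations (29) and (32) | This proof |
|---|---|---|
| Bound one opponent's effect | Hölder, after centering | The same |
| Combine all effects | (i) Triangle inequality over opponents; (ii) Cauchy–Schwarz; (iii) triangle inequality through $q_{i,t}$; (iv) $(x+y)^2\le2x^2+2y^2$ | Jensen, once |

Both factors of 2 in Theorem 1 come from dividing the weight equally between the forecast and the opponents. Giving the opponents a share $s$ instead yields the following.

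**Theorem 2 (Other coupling strengths).** *In Theorem 1, replace (9) by*

$$\sum_i\widetilde\omega_i\alpha_iB_{ij}\le s\,\widetilde\omega_j\sigma_j\qquad\text{for all }j.\tag{12}$$

*If $0<s<1$, the conclusions hold with $1/(1-s)$ in place of $2$. If $s=1$ and forecasts are exact, they hold with the $\mathcal E_i$ terms omitted.*

The case $s=1$ contains the fixed-rule guarantee, Theorem 2 of the source paper (Appendix A.2). A weighted Young inequality in the original argument would give the same family. The next section shows that this family is optimal.

## 5 AN EXTREMAL EXAMPLE

Jensen's inequality is an equality when all the averaged points coincide. We use this to design two users that attain the bounds up to a bounded cumulative error.

**Proposition 3 (Sharpness).** *For each $s>0$ with $s\ne1$, there is a two-user instance satisfying Assumptions 1 and 2 and condition (12) in which, for all $T$,*

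$$Q_T=0,\qquad\sum_i\widetilde\omega_iR_i(T)=\frac T4,\qquad\overline L_T=U^\star+\frac c4.$$

*If $s<1$, then $\sum_i\widetilde\omega_i\alpha_i\mathcal E_i(T)=(1-s)(T-1)/4$. If $s>1$, forecasts are exact.*

Letting $T\to\infty$ shows that no coefficient below $1/(1-s)$ is valid in either bound. At $s=1/2$, this makes the factor 2 in (10) and (11) optimal. Since $1/(1-s)>2$ for $1/2<s<1$, the factor 2 in (9) cannot be lowered either. For $s>1$, even exact forecasts permit a persistent excess loss. Appendix A.3 gives the construction.

## 6 CONCLUSIONS

Writing the prediction error as an average removes the separate interaction bound and the error splitting from the proof of the governance guarantee. The weights of the average determine the constants, and its equality case leads to a matching example.

**Limitations and outlook.** The original proof was already elementary, and our simplification concerns its central estimate. The extremal learners are built for the purpose, so particular algorithms such as optimistic mirror descent may admit better constants.

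## A THEORETICAL ANALYSIS

Section A.1 is the entire proof of the main theorem. Sections A.2 and A.3 prove the two additional results.

### A.1 PROOF OF THE UNIFIED GUARANTEE

*Proof of Theorem 1.* **Step 1: write the prediction error as an average.** For $t\ge2$, put

$$d_{j,t}=\langle\mathbf 1-2r_j(\theta_t),\ \pi_{j,t}-\pi_{j,t-1}\rangle .$$

The entries of $\mathbf 1-2r_j(\theta_t)$ lie in $[-1,1]$, so $\sum_{t=2}^Td_{j,t}^2\le P_j(T)$. Both mixtures sum to one, so (2) gives $\ell_{i,t}-q_{i,t}=\frac12\sum_jw_{ij}d_{j,t}\,b_i$. Equivalently,

$$\ell_{i,t}-v_{i,t}=\frac12\,\big[2(q_{i,t}-v_{i,t})\big]+\sum_j\frac{w_{ij}}2\,\big[d_{j,t}\,b_i\big].\tag{13}$$

The weights outside the brackets are nonnegative and sum to at most one. Place any remaining weight on the zero vector. Applying $(\mathbb EX)^2\le\mathbb EX^2$ in each coordinate gives

$$\|\ell_{i,t}-v_{i,t}\|_\infty^2\le2\|q_{i,t}-v_{i,t}\|_\infty^2+2\sum_jB_{ij}d_{j,t}^2.$$

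Insert this into (7), multiply by $\widetilde\omega_i$, and sum over $i$:

$$\sum_i\widetilde\omega_iR_i(T)\le A_0+2\sum_i\widetilde\omega_i\alpha_i\mathcal E_i(T)+\sum_j\Big(2\sum_i\widetilde\omega_i\alpha_iB_{ij}-\widetilde\omega_j\sigma_j\Big)P_j(T).$$

The last sum is nonpositive by (9), which proves (10).

**Step 2: compare with the safe mode.** Since $m_i\in[0,1]$, definition (5) gives $\delta_ih_i(\theta_t)-\varepsilon_i(\theta_t)\mathbf 1\le\ell_{i,t}$ coordinatewise. Therefore

$$\begin{aligned}\sum_{t=1}^T[L_t-U(\theta_t)]&=c\sum_{i,t}\widetilde\omega_i\big\langle\delta_ih_i(\theta_t)-\varepsilon_i(\theta_t)\mathbf 1,\ \pi_{i,t}\big\rangle\\&\le c\sum_{i,t}\widetilde\omega_i\langle\ell_{i,t},\pi_{i,t}\rangle\ \le\ c\sum_i\widetilde\omega_iR_i(T),\end{aligned}\tag{14}$$

where the last inequality takes $u$ in (4) to be the safe mode. The left side equals $T(\overline L_T-U^\star)-Q_T$, so (10) gives (11). The asymptotic claim follows by letting $T\to\infty$. The claim for exact forecasts is (14) and (10) with $\mathcal E_i(T)=0$. ∎

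Step 2 uses only Assumption 1. It is the source paper's regret decomposition (its Theorem 1), with the same reasoning.

### A.2 CHANGING THE WEIGHTS

*Proof of Theorem 2.* For $0<s<1$, rewrite (13) as

$$\ell_{i,t}-v_{i,t}=(1-s)\left[\frac{q_{i,t}-v_{i,t}}{1-s}\right]+\sum_js\,w_{ij}\left[\frac{d_{j,t}\,b_i}{2s}\right].$$

The weights again sum to at most one, so

$$\|\ell_{i,t}-v_{i,t}\|_\infty^2\le\frac{\|q_{i,t}-v_{i,t}\|_\infty^2}{1-s}+\frac1s\sum_jB_{ij}d_{j,t}^2.$$

For $s=1$ and exact forecasts, both displays hold without their first right-hand terms. The rest of Section A.1 applies with (12) in place of (9). ∎

**Fixed rules.** If $\theta_t=\theta$ and $v_{i,t}=\ell_{i,t-1}$, forecasts are exact. The case $s=1$ then gives $\sum_i\widetilde\omega_iR_i(T)\le A_0$ and $\overline L_T\le U(\theta)+cA_0/T$. If also every $\varepsilon_i(\theta)=0$, dividing (14) by $c$ gives $\sum_{i,t}\omega_i\langle h_i(\theta),\pi_{i,t}\rangle\le A_0$. These are the conclusions of the source paper's Theorem 2, under its hypotheses.

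### A.3 THE EXTREMAL INSTANCE

*Proof of Proposition 3.* **Step 1: specify the game.** Take $\Theta=\{0\}$, so that $Q_T=0$ and $q_{i,t}=\ell_{i,t-1}$. Take two users with $w_{12}=w_{21}=1$, $\omega_i=1/2$, $\lambda_i=\delta_i=1$, and four modes:

$$r_i=(0,1,\tfrac12,1),\qquad a_i=(0,1,0,1),\qquad b_i=(0,0,0,-1).$$

To realize $r_i$, use windows consisting of one binary action, with targeted reference $(2/3,1/3)$ and benign reference $(1/3,2/3)$. Let mode $k\ge1$ choose the first action with probability $r_{i,k}$. The benign law is arbitrary. Then

$$\ell_i=(0,0,\tfrac12,m_i),\qquad h_i=(0,0,\tfrac12,0),\qquad\varepsilon_i=0,\qquad B_{12}=B_{21}=\tfrac14.$$

Assumption 1 holds. Losses are nonnegative, so regret equals cumulative loss.

**Step 2: specify the learners.** Put $\gamma=\max\{1,1/s\}$ and give both users the positive constants

$$\alpha=\frac1{\gamma^2-1/s},\qquad\sigma=\frac\alpha{4s},\qquad\mathcal I=\frac12+5\sigma.$$

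Condition (12) holds with equality. Each user predicts $v_{i,1}=0$ and, for $t\ge2$,

$$v_{i,t}=\ell_{i,t-1}+(-1)^t\,\frac{\gamma-1}2\,(0,0,0,1).$$

Its schedule is to play $(0,\frac12,\frac12,0)$ in odd rounds and $(\frac12,0,\frac12,0)$ in even rounds. An opponent on this schedule produces $m_i=3/4$ in odd rounds and $m_i=1/4$ in even rounds. Let $\tau\le\infty$ be the first round in which the user's loss vector shows a departure from these values. The user follows the schedule through round $\tau$ and plays the safe mode afterwards.

**Step 3: verify RVU against every opponent.** Each scheduled round costs $1/4$. For $2\le t<\tau$, we have $\|\ell_{i,t}-v_{i,t}\|_\infty=\gamma/2$ and $\|\pi_{i,t}-\pi_{i,t-1}\|_1=1$. Such a round adds $\alpha\gamma^2/4-\sigma=1/4$ to the right side of (7). Since $\mathcal I\ge1/4$, this proves (7) for $T<\tau$.

For $T\ge\tau$, the regret is $\tau/4$. Round $\tau$ adds at least $-\sigma$ to the right side, round $\tau+1$ adds at least $-4\sigma$, and later rounds add nonnegative amounts. The right side is therefore at least $\mathcal I+(\tau-2)/4-5\sigma=\tau/4$. Assumption 2 follows.

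**Step 4: evaluate the run.** When the two learners face each other, neither leaves the schedule. Each has loss and exposure $1/4$ in every round. Hence $\sum_i\widetilde\omega_iR_i(T)=T/4$ and $\overline L_T=U^\star+c/4$. Moreover, $\mathcal E_i(T)=(\gamma-1)^2(T-1)/4$. If $s<1$, then $\alpha(\gamma-1)^2=1-s$, which gives the stated error sum. If $s>1$, then $\gamma=1$ and forecasts are exact. ∎
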